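\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\mmax}{\mu_{\max}}

\title{\textbf{Sharp Conditions for Benign Overfitting at Every KKT Point\\ of a Leaky ReLU Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

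\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that all KKT points of the margin-maximization problem for two-layer leaky ReLU networks overfit benignly on two families of distributions. Their results need dimension $d=\tilde\Omega(n^2)$ for $n$ samples, a signal that is not too strong, and a noise rate of at most $0.49\gamma^2$, where $\gamma$ is the leaky slope. For their clustered distributions we allow $d\ge Cn$, any signal strength, and any noise rate below $1/2$, at every $\gamma>0$ and every width. In this range we find the exact condition for Gaussian clusters. With $k$ clusters whose means have norm $\mu$, all KKT points overfit benignly if $\min\{d/n,\,n\mu^4/(k^2d)\}\to\infty$, and none does if this quantity is bounded. For their sub-Gaussian distributions we also reach linear dimension and every noise rate below $1/2$, and we reduce the excess error by a factor of up to $\sqrt n$, with a matching lower bound. There the restriction on the signal can be dropped when the noise is small, and we prove that it cannot be dropped in general. The main tool is a deterministic majority principle: the KKT conditions force the network to predict the majority label at the center of an isolated cluster, whatever its activation pattern.
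\end{abstract}

\section{Introduction}

Neural networks can fit mislabeled training examples exactly and still predict well \cite{Zhang}. One way to explain this \emph{benign overfitting} is through implicit bias. Once it fits the data, gradient flow on a homogeneous network converges in direction to a Karush--Kuhn--Tucker (KKT) point of a margin-maximization problem \cite{LL,JT}. A guarantee for all KKT points therefore needs no control of the initialization or of the trajectory.

Frei, Vardi, Bartlett and Srebro \cite{FVBS} gave such a guarantee for two-layer leaky ReLU networks with slope $\gamma$. When the inputs are pairwise nearly orthogonal, each KKT point classifies like a weighted average of the examples, with weights that agree up to a factor of about $\gamma^{-2}$. This argument needs $d=\tilde\Omega(n^2)$ and an upper bound on the signal, and it tolerates noise rates up to $0.49\gamma^2$. For the common choice $\gamma=0.01$, that is fewer than one flipped label in $20{,}000$. In this paper we determine which of these restrictions are needed, for the same networks and distributions.

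The first setting has sub-Gaussian inputs labeled by the sign of one coordinate. If the covariance has effective rank at least $Cn$, we bound the error of every KKT point for every noise rate $\eta<1/2$ (Theorem~\ref{thm:sg}). The bound also covers networks with both layers trained. For Gaussian inputs with covariance $\diag(\lambda,1,\dots,1)$ it is of order $\sqrt{d/n}/\lambda$, against $\tilde O(\sqrt d/\lambda)$ in \cite{FVBS}, and it is tight. For small noise rates we obtain tight bounds for arbitrarily large $\lambda$ as well. For noise rates near $1/2$, a large signal can produce local margin maximizers that are worse than chance (Proposition~\ref{prop:bad}).

Our main result concerns the second setting, a mixture of $k$ clusters with nearly orthogonal means. Here no restriction on the signal is needed. For $d\ge Cn$, any $\eta<1/2$ and means of norm $\mu$, the test error of every KKT point is governed by
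\begin{equation}\label{eq:S}
S(\mu):=\min\Big\{\frac dn,\ \frac{n\mu^4}{k^2d}\Big\}.
\end{equation}
The excess error tends to zero when $S(\mu)\to\infty$. For Gaussian clusters and $\eta>0$ it stays bounded away from zero when $S(\mu)$ is bounded (Theorem~\ref{thm:cl}). If in addition $k$ is fixed, our upper and lower bounds are both exponential in $S(\mu)$.

The proofs do not show that the decision boundary is linear. We rewrite the KKT conditions as an approximate system of equations for the responses of the neurons to the signal. The approximation holds in mean square, which is why linear dimension suffices. When the signal is strong this system is non-convex, and the multipliers of clean and noisy examples need not be close. We show that for a single cluster all of its approximate solutions nevertheless predict the majority label (Proposition~\ref{prop:majority}).

\subsection*{Related work}

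\paragraph{Benign overfitting.}
For linear models the phenomenon is well understood, both in regression \cite{BLLT} and in classification \cite{CL,Muth}. Shamir \cite{Shamir} showed that a nearly orthogonal high-dimensional component turns linear margin maximization into a squared-hinge problem on the remaining coordinates. Proposition~\ref{prop:reduce} carries this idea over to KKT points of a non-convex problem. For linear classifiers on two opposite clusters, Hashimoto, Volgushev and Zwiernik \cite{HVZ} and Tsigler et al.\ \cite{TCFB} found that under label noise the error bound stops improving once the signal is strong. The term $d/n$ in \eqref{eq:S} is the same effect. Our theorems include linear classifiers as the case $\gamma=1$, but their purpose is the case $\gamma<1$.

For networks, the closest work after \cite{FVBS} is by Karhadkar et al.\ \cite{Kar}. They reach $d=\Omega(n)$ for approximate margin maximizers, including leaky ReLU networks trained with the hinge loss. Their data consist of two opposite Gaussian clusters with a strong signal, and the fraction of flipped labels must be $O(\gamma^2)$. Like them, we bound the test error by comparing the response to the signal with the norm of the weights, and our small-noise argument for sub-Gaussian inputs is close in spirit to theirs. Hashimoto \cite{Hash} goes beyond nearly orthogonal data for gradient descent from small initialization and proves two-sided error bounds, for two opposite clusters without label flips. The training trajectory on noisy, nearly orthogonal data is analyzed in \cite{FCB,XG}, and in \cite{Kou} for convolutional networks. Kornowski, Yehudai and Shamir \cite{KYS} treat KKT points of ReLU networks with a constant target, at a noise rate that decreases with the width. We know of no earlier guarantee for all KKT points of a leaky ReLU network that allows every noise rate below $1/2$.

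\paragraph{Implicit bias.}
We rely on the convergence theorems of Lyu and Li \cite{LL} and Ji and Telgarsky \cite{JT}. KKT points need not maximize the margin globally \cite{VSS,LLWA}, and Proposition~\ref{prop:bad} shows how badly a local maximizer can predict. Frei et al.\ \cite{FVBSH} determined the activation pattern of KKT points on pairwise nearly orthogonal data. Proposition~\ref{prop:weak} is a mean-square version of their result under a spectral hypothesis.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a real number $t$, $(t)_+=\max\{t,0\}$. For an event $B$, $\E[Y;B]$ means $\E[Y\mathbf 1_B]$. The matrix with rows $x_i^\top$ is $X$, and the matrix with rows $z_i^\top$ is $Z$. Constants never depend on $n$, $d$, the width $m$, the number of clusters $k$, or the failure probability $\delta\in(0,1/2)$.

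\paragraph{The setting.}
We observe i.i.d.\ examples $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$. Each label is a clean label $\tilde y$, flipped independently with probability $\eta\ge0$. Throughout, $1-2\eta\ge\Delta$ for an arbitrary constant $\Delta\in(0,1]$. The test error of a function $f$ is
\begin{equation}\label{eq:err}
\err(f):=\P\big(y\ne\sgn f(x)\big)=\eta+(1-2\eta)\,\P\big(\tilde y\ne\sgn f(x)\big).
\end{equation}
The network is
\[
f(x)=\sum_{j=1}^m a_j\phi(\ip{w_j}{x}),\qquad \phi(p)=\max\{p,\gamma p\},\qquad \gamma\in(0,1],
\]
with fixed output weights satisfying $\|a\|=1$. We call $a$ \emph{balanced} if $\sum_{j:a_j>0}a_j^2=1/2$. The weights $\pm1/\sqrt m$ used in \cite{FVBS} are balanced. The margin-maximization problem is
\begin{equation}\label{eq:mm}
\min_{W\in\R^{m\times d}}\|W\|_F^2\quad\text{subject to}\quad y_if(x_i)\ge1\ \text{ for all }i\in[n].
\end{equation}
At a KKT point, defined with the Clarke subdifferential as in \cite{LL}, there are $\alpha_i\ge0$ and slopes $\sigma_{ij}\in\partial\phi(\ip{w_j}{x_i})\subseteq[\gamma,1]$ such that
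\begin{equation}\label{eq:kkt}
w_j=a_j\sum_i\alpha_iy_i\sigma_{ij}x_i,\qquad y_if(x_i)\ge1,\qquad \alpha_i\big(y_if(x_i)-1\big)=0.
\end{equation}
In particular every KKT point fits all the noisy labels. Our bounds use only \eqref{eq:kkt}. For $\gamma=1$ these conditions describe the max-margin linear classifier. If both layers are trained, so that the objective is $\|a\|^2+\|W\|_F^2$, a KKT point $(a,W)$ still satisfies \eqref{eq:kkt}. So does $(a/\|a\|,\|a\|W)$, with rescaled multipliers, and it computes the same function. Results that hold simultaneously for all unit vectors $a$ therefore cover this case too.

We use the following theorem of \cite{LL,JT}. Let $\ell$ be the logistic or exponential loss and $\hat L(W)=\frac1n\sum_i\ell(y_if(x_i))$. Along gradient flow, $\frac{d}{dt}\hat L=-\|\dot W\|_F^2$ for almost every $t$. If $\hat L<\ell(0)/n$ at some time, then $W(t)$ converges in direction to a KKT point of \eqref{eq:mm}.

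\section{Properties of KKT Points Without Near-Orthogonality}

The results of this section are deterministic. We replace pairwise near-orthogonality by a spectral condition on one part of the input. The other part is unrestricted in size.

\begin{definition}
Let $D>0$ and $\eps\in(0,1/4]$, and let $V\subseteq\R^d$ be a subspace with orthogonal projection $\Pi$. An \emph{$(\eps,D)$-split along $V$} is a decomposition $x_i=\xi_i+z_i$ with $\xi_i\in V$ and
\[
\|ZZ^\top-DI\|\le\eps D,\qquad \|Z\Pi\|^2\le\eps^2D.
\]
\end{definition}

Given such a split and a KKT point, discard the neurons with $a_j=0$, for which $w_j=0$, and set
\[
\chi_j=\sgn a_j,\qquad v_j=w_j/|a_j|,\qquad t_i=D\alpha_i,\qquad g_{ij}=t_i\sigma_{ij}.
\]
Let $\E_i$ be the uniform average over examples and $\E_j$ the average over neurons with weights $a_j^2$. We write $\Lt{\cdot}$ for the root mean square under these averages. With $g_j=(g_{ij})_{i\in[n]}$,
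\begin{equation}\label{eq:v}
f(x)=\E_j\,\chi_j\phi(\ip{v_j}{x}),\qquad \|W\|_F^2=\E_j\|v_j\|^2,\qquad v_j=\frac{\chi_j}{D}X^\top(y\circ g_j).
\end{equation}
The first proposition says that $z_i$ acts as a private coordinate for example $i$.

\begin{proposition}\label{prop:reduce}
Suppose the data have an $(\eps,D)$-split. Then $XX^\top\succeq\frac D2I$, and for every unit vector $a$, every KKT point of \eqref{eq:mm} satisfies $\Lt g\le2/\gamma$, $\|W\|_F^2\le2n/(\gamma^2D)$, and
\begin{equation}\label{eq:reduce}
\ip{v_j}{x_i}=\ip{v_j}{\xi_i}+\chi_jy_ig_{ij}+e_{ij},\qquad \Lt e\le6\eps/\gamma.
\end{equation}
Gradient flow on $W$ with the logistic or exponential loss converges in direction to a KKT point from every initialization.
\end{proposition}

If the signal is weak enough to be absorbed into $z_i$, the coefficients $g_{ij}$ are essentially determined.

\begin{proposition}\label{prop:weak}
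Suppose the data have an $(\eps,D)$-split along $V=\{0\}$. Let $\sigma^\circ_{ij}=1$ if $\chi_j=y_i$ and $\sigma^\circ_{ij}=\gamma$ otherwise. Let $\kappa_i=\E_j(\sigma^\circ_{ij})^2$ and $g^\circ_{ij}=\sigma^\circ_{ij}/\kappa_i$. Then every KKT point satisfies $\Lt{g-g^\circ}\le18\eps/\gamma^4$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:reduce}. Since $g^\circ_{ij}$ depends on $i$ only through $y_i$, clean and noisy examples with the same label receive the same weight. This fails for strong signals. The next result, proved in Appendix~\ref{app:majority}, handles a single cluster at any signal strength. In the application, $h_j$ is the response of neuron $j$ to the cluster mean, and $1/\rho$ measures the signal.

\begin{proposition}[Majority principle]\label{prop:majority}
For all $\gamma,\Delta\in(0,1]$ there are $c_0,\eps_0>0$ with the following property. Let $i$ and $j$ range independently over two finite probability spaces, with signs $y_i,\chi_j$ satisfying $\E_iy_i\ge\Delta$ and $\E_j\chi_j=0$. Let $\rho>0$. Suppose that $h_j,p_{ij}\in\R$, $t_i\ge0$ and $g_{ij}\in t_i\,\partial\phi(p_{ij})$ satisfy
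\begin{enumerate}[label=\textup{(M\arabic*)}]
\item\label{M1} $p_{ij}=h_j+\chi_jy_ig_{ij}+e_{ij}$ with $\Lt e\le\eps_0$;
\item\label{M2} $\rho h_j=\chi_j\E_i[y_ig_{ij}]+r_j$ with $\Lt r\le\eps_0$;
\item\label{M3} $f_i:=\E_j\,\chi_j\phi(p_{ij})$ satisfies $y_if_i\ge1$, with equality whenever $t_i>0$.
\end{enumerate}
Then $\E_j\,\chi_j\phi(h_j)\ge c_0/(1+\rho)$.
\end{proposition}

\section{Benign Overfitting for Sub-Gaussian Marginals}

Let $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The coordinates of $\Sigma^{-1/2}x$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. The clean label is the sign of $s=[x]_1/\sqrt{\lambda_1}$, and $\P(|s|\le t)\le\beta t$ for all $t\ge0$. This is the distribution of \cite[Section~4]{FVBS}. Put $\Gamma=\diag(0,\lambda_2,\dots,\lambda_d)$. For a large constant $C$ we assume:
\begin{enumerate}[label=(SG\arabic*),leftmargin=4em]
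\item\label{SG1} $n\ge C\log(2/\delta)$.
\item\label{SG2} $\tr\Gamma\ge Cn\lambda_2$.
\item\label{SG3} Either (a) $\tr\Gamma\ge Cn\lambda_1$, or (b) $\eta\le\eta_0:=\gamma^4/(100\beta)^2$.
\end{enumerate}
The assumption in \cite{FVBS} is $\tr\Sigma\ge Cn\log(6n^2/\delta)\sqrt{\tr(\Sigma^2)}$, which forces $d\ge n^2$. It implies \ref{SG2} and \ref{SG3}(a), and these can hold with $d=O(n)$.

\begin{theorem}\label{thm:sg}
There are $C,C'>0$, depending only on $\gamma,\Delta,K,\beta$, such that under \ref{SG1}--\ref{SG3} the following holds with probability at least $1-\delta$. For every width, every unit vector $a$ and every KKT point of \eqref{eq:mm},
\begin{equation}\label{eq:sgupper}
\err(f)\le\eta+C'\Big(\frac1{\lambda_1}+\frac n{\tr\Gamma}\Big)\sqrt{\frac{\tr(\Gamma^2)}n+\lambda_2^2}\,.
\end{equation}
Suppose in addition that $x$ is Gaussian, $\eta>0$ and $\tr(\Gamma^2)\ge Cn\lambda_2^2$, and let the constants depend also on $\eta$. Then, with the same probability, every such KKT point also satisfies
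\begin{equation}\label{eq:sglower}
\err(f)\ge\eta+\frac1{C'}\min\Big\{1,\ \Big(\frac1{\lambda_1}+\frac n{\tr\Gamma}\Big)\sqrt{\frac{\tr(\Gamma^2)}n}\Big\}.
\end{equation}
On these events, gradient flow on $W$ converges in direction to such a point from every initialization.
\end{theorem}

The proof is in Appendix~\ref{app:sg}. The excess error bound of \cite{FVBS} is $\sqrt{\tr(\Gamma^2)}/\lambda_1$ times a logarithmic factor. Under their assumptions, \eqref{eq:sgupper} removes the logarithm and gains a factor of order $\min\{n,\tr(\Gamma^2)/\lambda_2^2\}^{1/2}$. For the spiked Gaussian model, substitution gives the exact order.

\begin{corollary}
Fix $\gamma\in(0,1]$ and $\eta\in(0,1/2)$. Let $x\sim\mathsf N(0,\diag(\lambda,1,\dots,1))$ with $\lambda\ge1$, $n\ge C\log(2/\delta)$ and $d-1\ge Cn$. Suppose that $\lambda\le(d-1)/(Cn)$ or $\eta\le\gamma^4/10^4$. Then with probability at least $1-\delta$, every KKT point, with one or both layers trained, satisfies
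\[
\err(f)-\eta=\Theta\Big(\min\Big\{1,\ \frac1\lambda\sqrt{\frac dn}+\sqrt{\frac nd}\Big\}\Big).
\]
\end{corollary}

The right side of \eqref{eq:sgupper} decreases with $\lambda_1$, so one might expect \ref{SG3} to be unnecessary. It is not.

\begin{proposition}\label{prop:bad}
Fix $\gamma\in(0,1)$ and an even $m>2+2/\gamma$, with balanced weights $a_j=\pm1/\sqrt m$. There are $\rho>0$ and $\eta_1<1/2$ such that the following holds for each $\eta\in(\eta_1,1/2)$. Let $d\ge n^4$ and $\lambda_1=(d-1)/(\rho n)$. Let $s$ be uniform on $\{\pm1\}$, and let the other coordinates of $x$ be standard Gaussian. With probability tending to one as $n\to\infty$, Problem~\eqref{eq:mm} has a KKT point that is a strict local minimizer and satisfies $\err(f)=1-\eta-o(1)$.
\end{proposition}

In this example, proved in Appendix~\ref{app:bad}, \ref{SG1} and \ref{SG2} hold and the right side of \eqref{eq:sgupper} tends to $\eta$. Since $\tr\Gamma=\rho n\lambda_1$, condition \ref{SG3}(a) fails only by a constant factor.

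\section{Benign Overfitting for Clustered Data}

We now take the distribution of \cite[Section~5]{FVBS}. There are nonzero means $\mu_1,\dots,\mu_k\in\R^d$ with arbitrary clean labels $\tilde y_1,\dots,\tilde y_k$. An input is $x=\mu_q+z$, where $q$ is uniform on $[k]$ and $z$ is independent of $q$. The coordinates of $z$ are independent and centered, with sub-Gaussian norm at most $K$, and $\E\|z\|^2=d$. Let $\mmin$ and $\mmax$ be the smallest and largest of the norms $\|\mu_q\|$. For a large constant $C$ we assume:
\begin{enumerate}[label=(CL\arabic*),leftmargin=4em]
\item\label{CL1} $n\ge Ck\log(2k/\delta)$.
\item\label{CL2} $d\ge Cn$.
\item\label{CL3} $\mmin^2\ge Ck\max_{q\ne q'}|\ip{\mu_q}{\mu_{q'}}|$.
\end{enumerate}
Condition \ref{CL3} is taken unchanged from \cite{FVBS}. That paper also requires
\begin{equation}\label{eq:old}
\begin{gathered}
n\ge Ck^2\log(k/\delta),\qquad d\ge C\max\{n\mmax^2,\,n^2\log(n/\delta)\},\\
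\mmin\ge Ck\sqrt{\log(2nk/\delta)},\qquad 0<\eta\le0.49\gamma^2.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:cl}
Let $S$ be as in \eqref{eq:S}. There are $C,C'>0$, depending only on $\gamma,\Delta,K$, such that under \ref{CL1}--\ref{CL3} the following holds with probability at least $1-\delta$. For every width, every balanced $a$ and every KKT point of \eqref{eq:mm},
\begin{equation}\label{eq:clupper}
\err(f)\le\eta+2\exp\Big(-\frac{S(\mmin)}{C'}\Big)+\frac1k\Big\lfloor C'k\Big(\frac nd+\frac k{\mmin^2}\Big)\Big\rfloor .
\end{equation}
Suppose in addition that $z\sim\mathsf N(0,I_d)$ and $\eta>0$, and let the constants depend also on $\eta$. Then, with the same probability, every such KKT point also satisfies
\begin{equation}\label{eq:cllower}
\err(f)\ge\eta+\frac1{C'}\exp\big(-C'S(\mmax)\big).
\end{equation}
On these events, gradient flow on $W$ converges in direction to such a point from every initialization.
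\end{theorem}

The proof is in Appendix~\ref{app:cl}. The last term of \eqref{eq:clupper} accounts for exceptional clusters. It is zero when $d>2C'nk$ and $\mmin^2>2C'k^2$. It is always at most $2C'/S(\mmin)$, because $S(\mu)$ is at most the geometric mean $\mu^2/k$ of the two terms in \eqref{eq:S}. This gives the following characterization.

\begin{corollary}
Fix $\gamma\in(0,1]$, $\eta\in(0,1/2)$ and $\delta$. Consider a sequence of Gaussian cluster models that satisfy \ref{CL1}--\ref{CL3} and $\mmax=O(\mmin)$, with balanced networks of arbitrary widths. If
\[
d/n\to\infty\qquad\text{and}\qquad n\mmin^4/(k^2d)\to\infty,
\]
then with probability at least $1-\delta$ every KKT point has test error $\eta+o(1)$. If either quantity is bounded, then with probability at least $1-\delta$ every KKT point has test error $\eta+\Omega(1)$.
\end{corollary}

For example, all KKT points overfit benignly for $k=n^{0.9}$ orthogonal clusters with means of norm at least $\sqrt n$ in dimension $d=n^{1.1}$, with $\gamma=0.01$ and $\eta=0.49$. Every condition in \eqref{eq:old} fails here.

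When \eqref{eq:old} does hold, the last term of \eqref{eq:clupper} vanishes and $S(\mmin)=n\mmin^4/(k^2d)$. The factor $2$ can be absorbed into $C'$, since the excess error is at most $1-2\eta<1$. So Theorem~\ref{thm:cl} contains the bound of \cite{FVBS} for KKT points. Finally, \ref{CL3} cannot be deleted. After rescaling, the distribution in Proposition~\ref{prop:bad} consists of two opposite clusters that satisfy \ref{CL1}, \ref{CL2} and $S(\mmin)\to\infty$.

\section{Proof intuition}

We sketch Proposition~\ref{prop:majority} when $e=r=0$. Example $i$ moves the pre-activation of neuron $j$ away from $h_j$ by an amount $g_{ij}\in[\gamma t_i,t_i]$. The move is upward if $\chi_j=y_i$ and downward otherwise. A downward move is determined by $h_j$ and $t_i$. An upward move need not be: if $-t_i<h_j<-\gamma t_i$, then $g_{ij}=t_i$ and $g_{ij}=\gamma t_i$ are both consistent. This ambiguity is the obstacle.

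Let $s$ be the label whose examples carry more total multiplier mass, and let $u=|\E_iy_it_i|/\rho$. Note that $s$ could be the wrong label. Stationarity gives $h_j\ge u$ for neurons of sign $s$, and $h_j\ge-\gamma u$ for the others. The ambiguity can therefore affect only examples with label $-s$ and $t_i\le u$. Monotonicity of the margin in $t_i$ then leaves two possibilities.

In the first, all examples with label $-s$ have $t_i\le u$. They cannot push any neuron of sign $s$ across the kink, and the margin constraints bound the output at the cluster mean below by a positive constant. In the second, all of them have $t_i>u$. There is then no ambiguity, and the system collapses to four scalar equations. These are symmetric in the two labels except for the label frequencies, so the more frequent label wins.

For two opposite clusters, each $h_j$ enters the system with both signs, and the one-sided bounds on $h_j$ are lost. Proposition~\ref{prop:bad} exploits this.

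\section{Discussion}

For nearly orthogonal Gaussian clusters in dimension $d\ge Cn$, the KKT points of a leaky ReLU network succeed or fail together. The slope and the noise rate affect only the constants. For a signal that appears with both signs, the same holds when the signal is weak or the noise is small, and it can fail otherwise.

Several questions remain open. We have not optimized the constants, which deteriorate as $\gamma\to0$ or $\eta\to1/2$, and we make no claim for ReLU networks or for $d<Cn$. When $k$ grows, the last term of \eqref{eq:clupper} may be an artifact of the proof. Theorem~\ref{thm:cl}, unlike Theorem~\ref{thm:sg}, needs balanced output weights. For sub-Gaussian inputs with an unrestricted signal, we have shown that the largest tolerable noise rate lies strictly between $0$ and $1/2$ when $\gamma<1$, but we have not located it.

\appendix

\section{Proofs of Propositions~\ref{prop:reduce} and~\ref{prop:weak}}\label{app:reduce}

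We begin with three consequences of \eqref{eq:kkt}.

\begin{lemma}\label{lem:basic}
Every KKT point has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|W\|_F^2=\sum_i\alpha_i$.
\item $|f(x)-f(x')|\le\|W(x-x')\|$ for all $x,x'$.
\item If $y_i\ip u{x_i}\ge1$ for all $i$, then $f(x+\tau u)-f(x)\ge\tau\gamma^2\|W\|_F^2$ for all $x$ and all $\tau\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma_{ij}\ip{w_j}{x_i}=\phi(\ip{w_j}{x_i})$, we have $\sum_j\|w_j\|^2=\sum_i\alpha_iy_if(x_i)=\sum_i\alpha_i$. Part (ii) follows from the Cauchy--Schwarz inequality, because $\phi$ is $1$-Lipschitz and $\|a\|=1$. For (iii), $\chi_j\ip{v_j}u=\sum_i\alpha_i\sigma_{ij}y_i\ip{x_i}u\ge\gamma\|W\|_F^2$ for every $j$, and $\phi$ has slope at least $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Let $P=I-\Pi$. Then $XP=ZP$ and $\|ZPZ^\top-DI\|\le(\eps+\eps^2)D\le2\eps D$. Hence $XX^\top\succeq XPX^\top\succeq\frac D2I$. By \eqref{eq:v} and Lemma~\ref{lem:basic}(i),
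\[
\frac n{2D}\Lt g^2\le\|W\|_F^2=\frac nD\,\E_it_i\le\frac n{\gamma D}\Lt g .
\]
This gives both norm bounds. Next, $Pv_j=\chi_jPZ^\top(y\circ g_j)/D$, so the vector $(e_{ij})_{i\in[n]}$ equals
\[
Zv_j-\chi_j\,y\circ g_j=Z\Pi v_j+\chi_j\big(ZPZ^\top/D-I\big)(y\circ g_j).
\]
Therefore $\Lt e\le\eps\sqrt{D/n}\,\|W\|_F+2\eps\Lt g\le6\eps/\gamma$.

The argument for gradient flow is standard; compare \cite{FVBSH}. The vector $u=X^\top(XX^\top)^{-1}y$ satisfies $y_i\ip u{x_i}=1$ for all $i$. Pairing $\dot W$ with $au^\top$ gives $\|\dot W\|_F\|u\|\ge\frac\gamma n\sum_i|\ell'(y_if(x_i))|$. While $\hat L\ge\ell(0)/n$, some example has loss at least $\ell(0)/n$, so the right side is bounded below by a positive number independent of time. Thus $\hat L$ falls below $\ell(0)/n$ in finite time, and the theorem of \cite{LL,JT} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
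Here $p_{ij}:=\ip{v_j}{x_i}=\chi_jy_ig_{ij}+e_{ij}$. If $\sigma_{ij}\ne\sigma^\circ_{ij}$, then $\chi_jy_ip_{ij}\le0$, so $|e_{ij}|\ge g_{ij}\ge\gamma t_i$. In all cases, therefore,
\[
|g_{ij}-t_i\sigma^\circ_{ij}|\le|e_{ij}|/\gamma,\qquad |p_{ij}-\chi_jy_it_i\sigma^\circ_{ij}|\le2|e_{ij}|/\gamma .
\]
Put $\bar e_i=\E_j|e_{ij}|$. Since $\chi_jy_i\phi(\chi_jy_it_i\sigma^\circ_{ij})=t_i(\sigma^\circ_{ij})^2$, we get $|y_if(x_i)-\kappa_it_i|\le2\bar e_i/\gamma$. If $t_i>0$ then $y_if(x_i)=1$, and if $t_i=0$ then $y_if(x_i)\ge1$. Either way $|1-\kappa_it_i|\le2\bar e_i/\gamma$. As $\kappa_i\ge\gamma^2$, it follows that $|g_{ij}-g^\circ_{ij}|\le|e_{ij}|/\gamma+2\bar e_i/\gamma^3$. Hence $\Lt{g-g^\circ}\le3\Lt e/\gamma^3\le18\eps/\gamma^4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:majority}}\label{app:majority}

The proof has four steps.
\begin{enumerate}
\item We record pointwise facts about $g_{ij}$ and an energy bound.
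\item We treat very small $\rho$, and then very few minority labels.
\item In the remaining range we prove one-sided bounds on $h_j$ and use them to locate the multipliers.
\item We finish with the two cases described in the proof intuition.
\end{enumerate}
Write $\eps=\eps_0\in(0,1]$, to be chosen last. In this appendix, $O(\cdot)$ hides constants that depend only on $\gamma$ and $\Delta$. In particular they do not depend on $\rho$ or $\eps$. An expectation without a subscript is over both indices. For a sign $b\in\{\pm1\}$ let $\pi_b=\P_i(y_i=b)$, so that $\pi_+-\pi_-\ge\Delta$. Put
\[
A=\E_j\,\chi_j\phi(h_j),\qquad \Lambda=\E_i\,y_it_i,\qquad \bar e_i=\E_j|e_{ij}|,\qquad \omega_j=|r_j|+\E_i|e_{ij}|.
\]
Then $\E_i\bar e_i\le\eps$ and $\E_j\omega_j\le2\eps$.

\subsection{Preliminary inequalities}

Call the pair $(i,j)$ \emph{rising} if $\chi_j=y_i$ and \emph{falling} otherwise. For $t\ge0$ let
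\[
Q(h,t)=\min\{t,\max\{h,\gamma t\}\}.
\]
This function is nonnegative, and it is nondecreasing and $1$-Lipschitz in each argument. The function $h\mapsto h-Q(h,t)$ is also nondecreasing and $1$-Lipschitz.

For a falling pair, $p_{ij}=h_j+e_{ij}-g_{ij}$. Checking the cases $p_{ij}>0$, $p_{ij}<0$ and $p_{ij}=0$ gives
\begin{equation}\label{eq:fall}
g_{ij}=Q(h_j+e_{ij},t_i)\qquad\text{(falling pairs)}.
\end{equation}
For a rising pair, $p_{ij}\ge h_j+\gamma t_i+e_{ij}$, and $g_{ij}=t_i$ if $p_{ij}>0$. Hence
\begin{equation}\label{eq:rise}
g_{ij}\ne t_i\ \Rightarrow\ h_j+\gamma t_i+e_{ij}\le0,\qquad 0\le t_i-g_{ij}\le\frac{(-h_j)_++|e_{ij}|}\gamma\qquad\text{(rising pairs)}.
\end{equation}
Let $\bar\sigma_j=1$ if $h_j\ge0$ and $\bar\sigma_j=\gamma$ otherwise, and set $N_{ij}=\chi_jy_i(g_{ij}-t_i\bar\sigma_j)$. Then
\begin{equation}\label{eq:N}
\rho h_j=\chi_j\bar\sigma_j\Lambda+\E_iN_{ij}+r_j,\qquad N_{ij}\ge-|e_{ij}|/\gamma .
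\end{equation}
The identity is \ref{M2}. The inequality follows from \eqref{eq:rise} for rising pairs with $h_j\ge0$, and from \eqref{eq:fall} for falling pairs with $h_j<0$. In the other two cases $N_{ij}\ge0$, because $\gamma t_i\le g_{ij}\le t_i$.

By \ref{M3} and $t_i\phi(p_{ij})=g_{ij}p_{ij}$, we have $t_i=t_iy_if_i=\E_j[\chi_jy_ig_{ij}p_{ij}]$. Averaging over $i$ and using \ref{M1} and \ref{M2},
\[
\E_it_i=\rho\Lt h^2-\E_j[h_jr_j]+\Lt g^2+\E[\chi_jy_ig_{ij}e_{ij}].
\]
Since $\E_it_i\le\Lt g/\gamma$, this gives $\rho\Lt h^2+\Lt g^2\le(2/\gamma)\Lt g+\eps\Lt h$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:energy}
\rho\Lt h^2+\Lt g^2\le4/\gamma^2+\eps^2/\rho .
\end{equation}

\subsection{Two extreme cases}

\paragraph{Small $\rho$.}
Let $\eps'=\eps+\sqrt\rho$. By \eqref{eq:energy}, $\rho\Lt h=O(\eps')$. Average \eqref{eq:N} over the neurons whose sign is that of $\Lambda$. They have total mass $1/2$, so $|\Lambda|=O(\eps')$. Averaging \eqref{eq:N} over all neurons now gives $\E N_{ij}=O(\eps')$. The lower bound on $N_{ij}$ then yields $\E|N_{ij}|=O(\eps')$.

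If $\phi(p_{ij})\ne\bar\sigma_jp_{ij}$, then $h_j\ge0>p_{ij}$ or $h_j<0<p_{ij}$. In both cases $|p_{ij}|\le|p_{ij}-h_j|\le t_i+|e_{ij}|$ and $|N_{ij}|=(1-\gamma)t_i$. Thus $|\phi(p_{ij})-\bar\sigma_jp_{ij}|\le|N_{ij}|+|e_{ij}|$ for every pair. Since $p_{ij}=h_j+\chi_jy_it_i\bar\sigma_j+N_{ij}+e_{ij}$,
\[
|\phi(p_{ij})-\phi(h_j)-\chi_jy_it_i\bar\sigma_j^2|\le2|N_{ij}|+2|e_{ij}|.
\]
So $y_if_i=y_iA+\kappa t_i+\zeta_i$, where $\kappa=\E_j\bar\sigma_j^2\in[\gamma^2,1]$ and $\E_i|\zeta_i|=O(\eps')$. By \ref{M3}, $\kappa t_i=(1-y_iA-\zeta_i)_+$. Therefore
\[
\Psi(A):=\pi_+(1-A)_+-\pi_-(1+A)_+=\kappa\Lambda+O(\eps')=O(\eps').
\]
The function $\Psi$ is nonincreasing and $\Psi(\Delta/2)=\pi_+-\pi_--\Delta/2\ge\Delta/2$. Hence there is $\rho_0=\rho_0(\gamma,\Delta)>0$ such that $A>\Delta/2$ whenever $\rho\le\rho_0$ and $\eps$ is small.

From now on $\rho\ge\rho_0$. By \eqref{eq:energy}, $\Lt g=O(1)$ and $\Lt t=O(1)$.

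\paragraph{Few minority labels.}
Multiply \ref{M2} by $\chi_j\bar\sigma_j$ and average. This gives
\[
\rho A\ge\gamma\,\E[g_{ij};y_i=1]-\sqrt{\pi_-}\,\Lt g-\eps .
\]
If $y_i=1$, then $1\le f_i\le A+\E_jg_{ij}+\bar e_i$. Hence $\E[g_{ij};y_i=1]\ge\pi_+(1-A)-\eps$, and
\[
(\rho+\gamma\pi_+)A\ge\gamma/2-O(\sqrt{\pi_-})-2\eps .
\]
So there is $\pi_0=\pi_0(\gamma,\Delta)>0$ such that $A\ge\gamma/(4(1+\rho))$ whenever $\pi_-\le\pi_0$ and $\eps$ is small.

From now on $\pi_\pm\ge\pi_0$. Conditioning on a label or on the sign of a neuron then increases the mean of a nonnegative quantity by at most a constant factor.

\subsection{Locating the multipliers}

Let $T_b=\E_i[t_i\mid y_i=b]$. Choose a sign $s$ with $s\Lambda\ge0$, and put
\[
u=\frac{|\Lambda|}\rho=\frac{\pi_sT_s-\pi_{-s}T_{-s}}\rho\ge0 .
\]
We claim that
\begin{equation}\label{eq:oneside}
h_j\ge u-O(\omega_j)\ \text{ if }\chi_j=s,\qquad h_j\ge-\gamma u-O(\omega_j)\ \text{ if }\chi_j=-s .
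\end{equation}
Indeed, \eqref{eq:N} gives $h_j\ge s\chi_j\bar\sigma_ju-\omega_j/(\gamma\rho)$. If $h_j\ge0$, both claims follow at once. If $h_j<0$, then $\bar\sigma_j=\gamma$, which gives the second claim. For $\chi_j=s$ it gives $0>h_j\ge\gamma u-O(\omega_j)$. Then $u$ and $|h_j|$ are both $O(\omega_j)$, and the first claim follows.

For a sign $b$ and $t\ge0$ define
\[
M_b(t)=\E_j[\phi(h_j+t)\mid\chi_j=b]-\E_j[\phi(h_j-Q(h_j,t))\mid\chi_j=-b].
\]
This is twice the margin that an example with label $b$ and multiplier $t$ would have if all its upward moves were maximal and there were no errors. The function $M_b$ is continuous, its slope lies in $[\gamma,2]$, and $M_b(0)=2bA$. Let $\tau_b=\min\{t\ge0:M_b(t)\ge2\}$. Then
\begin{equation}\label{eq:tauA}
\tau_b\ge1-bA .
\end{equation}
Let $\ell_i=\E_j[t_i-g_{ij}\mid\chi_j=y_i]\in[0,t_i]$. By \ref{M1} and \eqref{eq:fall},
\[
M_{y_i}(t_i)-\ell_i-2\bar e_i\le2y_if_i\le M_{y_i}(t_i)+2\bar e_i .
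\]
If $t_i<\tau_{y_i}$, then $M_{y_i}(\tau_{y_i})=2$, and we use $y_if_i\ge1$. If $t_i>\tau_{y_i}$, then $t_i>0$, and we use $y_if_i=1$. The lower bound on the slope gives
\begin{equation}\label{eq:t}
\tau_{y_i}-2\bar e_i/\gamma\le t_i\le\tau_{y_i}+(\ell_i+2\bar e_i)/\gamma .
\end{equation}
For the label $s$, we obtain from \eqref{eq:rise}, \eqref{eq:oneside} and \eqref{eq:t} that
\begin{equation}\label{eq:dominant}
\E_i[\ell_i;y_i=s]=O(\eps),\qquad \E_i[|t_i-\tau_s|;y_i=s]=O(\eps),\qquad |T_s-\tau_s|=O(\eps).
\end{equation}
For the label $-s$, put $\theta=\eps^{1/3}$. Suppose that $y_i=\chi_j=-s$, $t_i\ge u+\theta$ and $g_{ij}\ne t_i$. Then \eqref{eq:rise} and \eqref{eq:oneside} give $\gamma\theta\le O(\omega_j)+|e_{ij}|$. By Markov's inequality such pairs have probability $O(\eps/\theta)=O(\theta^2)$. Since $\Lt t=O(1)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:other}
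\E_i[\ell_i;\ y_i=-s,\ t_i\ge u+\theta]=O(\theta).
\end{equation}

\subsection{The two main cases}

\paragraph{Case 1: $\tau_{-s}<u+2\theta$.}
Apply \eqref{eq:t} and \eqref{eq:other} to the examples with label $-s$ and $t_i\ge u+\theta$. The other examples with this label have $t_i<u+\theta$, so
\begin{equation}\label{eq:Tu}
T_{-s}\le u+O(\theta).
\end{equation}
Let $u'=\pi_{-s}T_{-s}/\pi_s$, which lies in $[0,T_s]$ by the choice of $s$. Consider a neuron with $\chi_j=-s$. By \ref{M2}, \eqref{eq:fall}, \eqref{eq:dominant} and $Q(h,t)\ge\min\{h,t\}$,
\[
\rho h_j\le\pi_su'-\pi_s\min\{h_j,T_s\}+O(\omega_j+\eps).
\]
If $h_j>u'$, the right side is at most $O(\omega_j+\eps)$. So in all cases
\begin{equation}\label{eq:hup}
h_j\le u'+O(\omega_j+\eps)\qquad\text{if }\chi_j=-s .
\end{equation}

Suppose first that $s=+1$. By \eqref{eq:oneside}, \eqref{eq:hup} and \eqref{eq:Tu},
\[
2A\ge u-u'-O(\eps)\ge(1-\pi_-/\pi_+)\,u-O(\theta)\ge\Delta u-O(\theta).
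\]
By \eqref{eq:tauA}, $u>\tau_--2\theta\ge1+A-2\theta$. Hence $(2-\Delta)A\ge\Delta-O(\theta)$, and $A\ge\Delta/4$ for small $\eps$.

Suppose next that $s=-1$. We show that
\begin{equation}\label{eq:two}
u+T_-\le2+O(\eps).
\end{equation}
If $\tau_-=0$, then $T_-=O(\eps)$ and $u\le T_-/\rho_0$, so \eqref{eq:two} holds. Otherwise $M_-(\tau_-)=2$. By \eqref{eq:oneside}, the first term of $M_-(\tau_-)$ is at least $u+\tau_--O(\eps)$. For $\chi_j=+1$, \eqref{eq:hup} and $u'\le T_-\le\tau_-+O(\eps)$ give
\[
h_j-Q(h_j,\tau_-)\le(h_j-\tau_-)_+=O(\omega_j+\eps).
\]
So the term subtracted in $M_-(\tau_-)$ is at most $O(\eps)$, and \eqref{eq:two} follows from \eqref{eq:dominant}.

Now $u\ge T_+-O(\theta)$ by \eqref{eq:Tu}, and $T_-\ge\pi_+T_+/\pi_-$ by the choice of $s$. Substituting into \eqref{eq:two} gives $T_+\le2\pi_-+O(\theta)$. By \eqref{eq:tauA} and \eqref{eq:t}, $1-A\le\tau_+\le T_++O(\eps)$. Therefore $A\ge1-2\pi_--O(\theta)\ge\Delta/2$ for small $\eps$.

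\paragraph{Case 2: $\tau_{-s}\ge u+2\theta$.}
By \eqref{eq:t}, an example with label $-s$ and $t_i<u+\theta$ has $\bar e_i\ge\gamma\theta/2$. Such examples have probability $O(\theta^2)$, so they contribute $O(\theta)$ to $\E_i\ell_i$. Together with \eqref{eq:dominant}, \eqref{eq:other} and \eqref{eq:t}, this gives
\[
\E_i\ell_i=O(\theta),\qquad \E_i|t_i-\tau_{y_i}|=O(\theta).
\]
For each sign $b$ let $H_b$ be the unique solution of
\begin{equation}\label{eq:H}
\rho H_b+\pi_{-b}\,Q(H_b,\tau_{-b})=\pi_b\tau_b .
\end{equation}
By \ref{M2}, \eqref{eq:fall} and the two preceding estimates, $h_j$ solves \eqref{eq:H} for $b=\chi_j$ up to a residual whose mean absolute value is $O(\theta)$. The left side of \eqref{eq:H} has slope at least $\rho$, so $\E_j|h_j-H_{\chi_j}|=O(\theta/\rho)$. Consequently
\begin{equation}\label{eq:AH}
2A=\phi(H_+)-\phi(H_-)+O(\theta/\rho),
\end{equation}
and $M_b(t)=\phi(H_b+t)-\phi(H_{-b}-Q(H_{-b},t))+O(\theta)$ uniformly in $t$.

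Let $G=(H_+-H_-)_+$. By monotonicity, $M_+(t)\le M_-(t)+2G+O(\theta)$ for all $t$. Taking $t=\tau_+$ shows that $\tau_-\le\tau_++O(G+\theta)$. By \eqref{eq:tauA} and \eqref{eq:AH}, $\tau_+\ge1-O(G+\theta)$. Subtracting the two equations \eqref{eq:H},
\[
\rho(H_+-H_-)=\pi_+\big[\tau_++Q(H_-,\tau_+)\big]-\pi_-\big[\tau_-+Q(H_+,\tau_-)\big].
\]
The second bracket exceeds the first by at most $O(G+\theta)$, and the first is at least $\tau_+$. Hence
\[
\rho G\ge\Delta\tau_+-O(G+\theta)\ge\Delta-O(G+\theta).
\]
Since $\rho\ge\rho_0$, for small $\eps$ this gives $G\ge c/\rho$ with $c=c(\gamma,\Delta)>0$. Then \eqref{eq:AH} gives $2A\ge(\gamma c-O(\theta))/\rho$, which is at least $\gamma c/(2\rho)$ for small $\eps$.

Every smallness requirement on $\eps$ depended only on $\gamma$ and $\Delta$, and in every case $A\ge c_0/(1+\rho)$. \qed

\section{Proofs for Sub-Gaussian Marginals}\label{app:sg}

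We first collect three lemmas, which are also used for clustered data. We then bound the response of the network to the signal from below and its response to fresh noise from above. Reverse estimates give the lower bound. From here on, $\lesssim$ and $\gtrsim$ hide constants with the dependencies allowed in the statement being proved. They do not depend on $C$.

\subsection{Preliminary lemmas}

The first lemma is standard; see \cite{BLLT,Ver}.

\begin{lemma}\label{lem:conc}
Let $U\in\R^{n\times d}$ have i.i.d.\ rows and independent centered entries with sub-Gaussian norm at most $K$. Let $B\succeq0$ be diagonal, and let $\Pi$ be a fixed orthogonal projection of rank at most $n$. For a constant $C_K$, each of the bounds
\[
\|UBU^\top-\E UBU^\top\|\le C_K\big(\sqrt{n\tr(B^2)}+n\|B\|\big),\qquad \|U\Pi\|\le C_K\sqrt n
\]
holds with probability at least $1-2e^{-n}$.
\end{lemma}

\begin{proof}
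For a unit vector $w\in\R^n$, the coordinates of $U^\top w$ are independent and centered, with sub-Gaussian norm $O(K)$. By Bernstein's inequality, $w^\top UBU^\top w$ is within half the stated bound of its mean, except with probability $2e^{-4n}$. A union bound over a $1/4$-net of size $9^n$ proves the first claim. For a unit vector $w'$ in the range of $\Pi$, $|w^\top Uw'|\le C_K\sqrt n/2$ except with probability $2e^{-6n}$. A union bound over two such nets proves the second.
\end{proof}

\begin{lemma}\label{lem:hinge}
Under an $(\eps,D)$-split, every KKT point satisfies
\[
\E_i\big(1-y_if(\xi_i)\big)_+^2\le\frac{2D}n\|W\|_F^2\le\frac4{\gamma^2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), $1-y_if(\xi_i)\le\|Wz_i\|$. Also $\sum_i\|Wz_i\|^2\le\|Z\|^2\|W\|_F^2\le2D\|W\|_F^2$. The last inequality is from Proposition~\ref{prop:reduce}.
\end{proof}

\begin{lemma}\label{lem:gauss}
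Fix a KKT point, and let $z\sim\mathsf N(0,B)$ with $\E\|Wz\|^2\le\nu^2$. Suppose $y_i\ip{B^{1/2}u}{x_i}\ge1$ for all $i$, and put $L=\gamma^2\|W\|_F^2/\|u\|$. Then for every $\xi\in\R^d$ and every sign $b$,
\[
\P\big(bf(\xi+z)<0\big)\ge\tfrac34\,\P\Big(\mathsf N(0,1)>\frac{|f(\xi)|+2\nu}L\Big).
\]
\end{lemma}

\begin{proof}
Write $z=z'+NB^{1/2}u/\|u\|$, where $N$ is standard normal and independent of $z'$. Then $\E\|Wz'\|^2\le\nu^2$. By Markov's inequality and Lemma~\ref{lem:basic}(ii), $|f(\xi+z')|\le|f(\xi)|+2\nu$ with probability at least $3/4$. By Lemma~\ref{lem:basic}(iii), $f(\xi+z)$ increases in $N$ with slope at least $L$. On this event, $-bN>(|f(\xi)|+2\nu)/L$ therefore forces $bf(\xi+z)<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sg}}

Let $D=\tr\Gamma$ and $\rho=D/(n\lambda_1)$. Let $\mathbf e_1$ be the first coordinate vector, and write $x_i=\xi_i+z_i$ with $\xi_i=\sqrt{\lambda_1}\,s_i\mathbf e_1$. Let $\eps\le1/4$ be a small constant, chosen below. The constant $C$ is chosen after $\eps$.

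\paragraph{The good event.}
Anti-concentration gives $\E|s|\ge\int_0^{1/\beta}(1-\beta t)\,dt=1/(2\beta)$. Since $\E s=0$, for each sign $b$,
\[
\E[ys;y=b]=\tfrac12(1-2\eta)\E|s|\ge\frac\Delta{4\beta},\qquad \E[|s|;y=\tilde y=b]=\tfrac12(1-\eta)\E|s|\ge\frac1{8\beta}.
\]
Let $\tilde y_i=\sgn s_i$. By Bernstein's inequality, each of the following bounds fails with probability at most $2e^{-cn}$, for a constant $c>0$:
\begin{equation}\label{eq:emp}
\begin{gathered}
\E_is_i^2\le2,\qquad \E_i[s_i^2;y_i\ne\tilde y_i]\le\eta+\eta_0,\\
\E_i[y_is_i;y_i=b]\ge\frac\Delta{8\beta},\qquad \E_i[|s_i|;y_i=\tilde y_i=b]\ge\frac1{10\beta}.
\end{gathered}
\end{equation}
Apply Lemma~\ref{lem:conc} with $U=X\Sigma^{-1/2}$ and $B=\Gamma$, and again with $B=\Gamma^2$. Using $\tr(\Gamma^2)\le\lambda_2D$ and \ref{SG2}, we get
\begin{equation}\label{eq:gram}
\|ZZ^\top-DI\|\le\frac{\eps D}2,\qquad \|Z\Gamma Z^\top-\tr(\Gamma^2)I\|\lesssim\sqrt{n\lambda_2^2\tr(\Gamma^2)}+n\lambda_2^2 .
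\end{equation}
By \ref{SG1}, all these bounds hold together with probability at least $1-\delta/2$. The data then have an $(\eps,D)$-split along the span of $\mathbf e_1$, since $Z\mathbf e_1=0$. Proposition~\ref{prop:reduce} gives the claim about gradient flow. Under \ref{SG3}(a), $\|XX^\top-DI\|\le\eps D/2+2n\lambda_1\le\eps D$, so the data also have an $(\eps,D)$-split along $\{0\}$.

\paragraph{Response to the signal.}
Let $A_b=bf(b\sqrt{\lambda_1}\mathbf e_1)$ for $b\in\{\pm1\}$. By \eqref{eq:v} there are slopes $\bar\sigma_j\in\{\gamma,1\}$, depending on $b$, such that
\begin{equation}\label{eq:Ab}
\rho A_b=\E_j\E_i\big[\bar\sigma_j\,y_is_i\,g_{ij}\big].
\end{equation}
We claim that $A_b\gtrsim1/(1+\rho)$.

Under \ref{SG3}(a), we use Proposition~\ref{prop:weak}. The number $g^\circ_{ij}$ is at least $\gamma$ and depends on $i$ only through $y_i$. So \eqref{eq:emp} gives $\E_i[y_is_ig^\circ_{ij}]\ge\gamma\Delta/(4\beta)$ for every $j$. Hence $\rho A_b\ge\gamma^2\Delta/(4\beta)-18\sqrt2\,\eps/\gamma^4$, and the claim follows for small $\eps$.

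Under \ref{SG3}(b), let $\bar g_i=\E_jg_{ij}$. If $y_i=\tilde y_i=b$, then \eqref{eq:reduce} gives $1\le A_b|s_i|+\bar g_i+\E_j|e_{ij}|$. Multiplying by $|s_i|$ and using \eqref{eq:emp},
\[
\E_i[|s_i|\bar g_i;y_i=\tilde y_i]\ge\frac1{10\beta}-2(A_b)_+-\frac{9\eps}\gamma .
\]
By the Cauchy--Schwarz inequality, $\E_i[|s_i|\bar g_i;y_i\ne\tilde y_i]\le\sqrt{2\eta_0}\cdot2/\gamma\le3\gamma/(100\beta)$. Inserting both bounds in \eqref{eq:Ab} gives
\[
\rho A_b+2(A_b)_+\ge\frac{7\gamma}{100\beta}-9\eps .
\]
The claim again follows for small $\eps$.

\paragraph{The upper bound.}
Let $x=\sqrt{\lambda_1}\,s\,\mathbf e_1+z$ be a test input. By \eqref{eq:v}, Proposition~\ref{prop:reduce} and \eqref{eq:gram},
\begin{equation}\label{eq:fresh}
\E\|Wz\|^2=\E_j\,v_j^\top\Gamma v_j\le\frac{n\Lt g^2}{D^2}\|Z\Gamma Z^\top\|\lesssim\frac n{D^2}\big(\tr(\Gamma^2)+n\lambda_2^2\big).
\end{equation}
By Lemma~\ref{lem:basic}(ii), $\tilde yf(x)\ge|s|\min_bA_b-\|Wz\|$. Since $s$ and $z$ are independent,
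\[
\P\big(\tilde yf(x)\le0\big)\le\frac{\beta\,\E\|Wz\|}{\min_bA_b}\lesssim(1+\rho)\frac nD\sqrt{\frac{\tr(\Gamma^2)}n+\lambda_2^2}\,.
\]
As $(1+\rho)n/D=n/D+1/\lambda_1$, this proves \eqref{eq:sgupper}.

\paragraph{The lower bound.}
For signs $b,b'$, the event $\{bs\ge1,\ y=b'\}$ has probability at least $\eta\,\P(s\ge1)$. With probability at least $1-\delta/2$, all four events have empirical frequency at least half of this value. For each $b$, one choice of $b'$ makes $1-y_if(\xi_i)\ge1+|A_b|$ on the event. Lemma~\ref{lem:hinge} therefore gives
\[
\|W\|_F^2\gtrsim n/D,\qquad |A_b|\lesssim1 .
\]
By \eqref{eq:Ab} we also have $\rho|A_b|\lesssim1$, so $|A_b|\lesssim1/(1+\rho)$.

By \eqref{eq:gram} and $\tr(\Gamma^2)\ge Cn\lambda_2^2$, we have $Z\Gamma Z^\top\succeq\frac12\tr(\Gamma^2)I$. The vector $u=\Gamma^{1/2}Z^\top(Z\Gamma Z^\top)^{-1}y$ satisfies $\ip{\Gamma^{1/2}u}{x_i}=y_i$ and $\|u\|^2\le2n/\tr(\Gamma^2)$. Put $\nu_0=\sqrt{n\tr(\Gamma^2)}/D$. Lemma~\ref{lem:gauss} applies with $B=\Gamma$ and $L\gtrsim\nu_0$, and with $\nu\lesssim\nu_0$ by \eqref{eq:fresh}. If $|s|\le(1+\rho)\nu_0$, then $|f(\sqrt{\lambda_1}\,s\,\mathbf e_1)|\lesssim\nu_0$. Conditionally on such an $s$, the clean label is thus misclassified with probability $\gtrsim1$. Finally, $\P(|s|\le(1+\rho)\nu_0)\gtrsim\min\{1,(1+\rho)\nu_0\}$. With \eqref{eq:err} this proves \eqref{eq:sglower}. \qed

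\section{Proofs for Clustered Data}\label{app:cl}

We check that the data have a split along the span of the means. We then show that the hypotheses of Proposition~\ref{prop:majority} hold on all but a few clusters. The lower bound follows from Lemmas~\ref{lem:hinge} and~\ref{lem:gauss}.

\subsection{Properties of the training data}

Let $q_i$ be the cluster of example $i$, let $I_q=\{i:q_i=q\}$ and $n_q=|I_q|$, and put $\xi_i=\mu_{q_i}$. Let $\Pi$ project onto the span of the means, which has dimension at most $k\le n$. For large $C$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item For a constant $C_1=C_1(K)$, the decomposition $x_i=\xi_i+z_i$ is an $(\eps,d)$-split with $\eps=C_1\sqrt{n/d}\le1/4$. In particular $\|Z\Pi\|^2\le C_1^2n$.
\item $n/(2k)\le n_q\le2n/k$ for all $q$.
\item In every cluster the fraction of flipped labels is at most $\eta+\Delta/4$. In the setting of \eqref{eq:cllower} it is also at least $\eta/2$.
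\end{enumerate}
Item (i) follows from Lemma~\ref{lem:conc} and \ref{CL2}. Item (ii) follows from the multiplicative Chernoff bound and \ref{CL1}. Item (iii) follows from Hoeffding's inequality, conditionally on the $q_i$, since $n_q\ge\frac C2\log(2k/\delta)$. We work on this event and take $D=d$. Proposition~\ref{prop:reduce} gives the claim about gradient flow.

By \ref{CL3} and Gershgorin's theorem, the Gram matrix of the normalized means has norm at most $2$. Thus
\begin{equation}\label{eq:bessel}
\sum_q\frac{\ip w{\mu_q}^2}{\|\mu_q\|^2}\le2\|\Pi w\|^2\qquad\text{for all }w\in\R^d .
\end{equation}

\subsection{Proof of the upper bound in Theorem~\ref{thm:cl}}

Fix a KKT point. Put $h_{jq}=\ip{v_j}{\mu_q}$ and $\rho_q=d/(n_q\|\mu_q\|^2)$. Taking the inner product of $v_j$ in \eqref{eq:v} with $\mu_q$ gives
\[
\rho_qh_{jq}=\frac{\chi_j}{n_q}\sum_{i\in I_q}y_ig_{ij}+r'_{jq}+r''_{jq},
\]
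where
\[
r'_{jq}=\frac{\chi_j}{n_q\|\mu_q\|^2}\sum_{i\notin I_q}y_ig_{ij}\ip{\mu_{q_i}}{\mu_q},\qquad
r''_{jq}=\frac{\chi_j\ip{Z^\top(y\circ g_j)}{\mu_q}}{n_q\|\mu_q\|^2}.
\]
Let $c_0,\eps_0$ be the constants of Proposition~\ref{prop:majority} for the parameters $(\gamma,\Delta/2)$. By \ref{CL3} and (ii), $|r'_{jq}|\le(2/C)\E_ig_{ij}$. So $(\E_j(r'_{jq})^2)^{1/2}\le4/(C\gamma)\le\eps_0/2$ for every $q$. By \eqref{eq:bessel}, (i), (ii) and Proposition~\ref{prop:reduce},
\[
\sum_q\E_j(r''_{jq})^2\le\frac{8k^2}{n^2\mmin^2}\,\|Z\Pi\|^2\,n\Lt g^2\lesssim\frac{k^2}{\mmin^2},\qquad
\sum_q\frac1{n_q}\sum_{i\in I_q}\E_je_{ij}^2\le2k\Lt e^2\lesssim\frac{kn}d .
\]
Call $q$ \emph{good} if its term in the first sum is at most $\eps_0^2/4$ and its term in the second is at most $\eps_0^2$. The number of clusters that are not good is an integer, so it is at most $\lfloor C'k(n/d+k/\mmin^2)\rfloor$.

For a good cluster, apply Proposition~\ref{prop:majority} with the uniform distribution on $I_q$, with $p_{ij}=\ip{v_j}{x_i}$, and with the signs $\tilde y_qy_i$ and $\tilde y_q\chi_j$. This change of signs preserves every product $\chi_jy_i$. Condition \ref{M1} is \eqref{eq:reduce}, condition \ref{M2} was just verified, and \ref{M3} is part of \eqref{eq:kkt}. By (iii), the mean of $\tilde y_qy_i$ over $I_q$ is at least $\Delta/2$, and $\E_j\chi_j=0$ because $a$ is balanced. Therefore
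\[
\tilde y_qf(\mu_q)\ge\frac{c_0}{1+\rho_q}\gtrsim\min\Big\{1,\frac{n\mmin^2}{kd}\Big\}.
\]
For fresh noise $z$, each $\ip{w_j}z^2$ has sub-exponential norm $\lesssim\|w_j\|^2$. By the triangle inequality, $\|Wz\|^2$ has sub-exponential norm $\lesssim\|W\|_F^2\lesssim n/d$. Lemma~\ref{lem:basic}(ii) now gives
\[
\P\big(\tilde y_qf(\mu_q+z)\le0\big)\le2\exp\Big(-\frac d{C'n}\min\Big\{1,\frac{n\mmin^2}{kd}\Big\}^2\Big)=2\exp\Big(-\frac{S(\mmin)}{C'}\Big).
\]
Bound this probability by one on the other clusters and average over $q$. By \eqref{eq:err}, this proves \eqref{eq:clupper}. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:cl}}

Let $F=\frac1k\sum_qf(\mu_q)^2$. By (iii), each label occupies at least a fraction $\eta/2$ of each cluster. With (ii), this gives
\[
\E_i\big(1-y_if(\xi_i)\big)_+^2\ge\frac\eta{4k}\sum_q\big(1+|f(\mu_q)|\big)^2 .
\]
Lemma~\ref{lem:hinge} then shows that $\|W\|_F^2\gtrsim n/d$ and $F\lesssim1$.

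We need a second bound on $F$ for weak signals. By (i), (ii) and \eqref{eq:bessel}, $\|X\Pi\|^2\lesssim n\mmax^2/k+n$. By Lemma~\ref{lem:basic}(ii), \eqref{eq:bessel} and \eqref{eq:v},
\[
F\le\frac{2\mmax^2}k\,\E_j\|\Pi v_j\|^2\le\frac{2\mmax^2}k\cdot\frac{n\Lt g^2}{d^2}\|X\Pi\|^2\lesssim\frac nd\Big(\frac{n\mmax^4}{k^2d}+\frac{n\mmax^2}{kd}\Big).
\]
The second term in parentheses is the geometric mean of the first term and $n/d\le1$. The two bounds on $F$ therefore combine to give
\begin{equation}\label{eq:F}
F/\|W\|_F^2\lesssim1+S(\mmax).
\end{equation}
Apply Lemma~\ref{lem:gauss} with $B=I$, $\nu=\|W\|_F$ and $u=X^\top(XX^\top)^{-1}y$. Here $\|u\|^2\le2n/d\lesssim\|W\|_F^2$, so $L\gtrsim\|W\|_F$. Since $\P(\mathsf N(0,1)>t)\gtrsim e^{-t^2}$ for $t\ge0$, there is a constant $C_2$ such that
\[
\P\big(\tilde y_qf(\mu_q+z)<0\big)\gtrsim\exp\big(-C_2f(\mu_q)^2/\|W\|_F^2\big)\qquad\text{for all }q .
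\]
Average over $q$ and use Jensen's inequality, \eqref{eq:F} and \eqref{eq:err}. This proves \eqref{eq:cllower}. \qed

\section{Proof of Proposition~\ref{prop:bad}}\label{app:bad}

We restrict \eqref{eq:mm} to a convex problem, solve an idealized version of it at $\eta=1/2$, and then perturb the solution. Write $x_i=\sqrt{\lambda_1}\,s_i\mathbf e_1+z_i$ and $D=d-1$. Rising and falling pairs are defined as in Appendix~\ref{app:majority}.

\paragraph{A convex restriction.}
Call one positive and one negative neuron \emph{special}, and the others \emph{ordinary}. The special neurons have mass $w=2/m$, and $w/(1-w)<\gamma$ by the assumption on $m$. With $p_{ij}=\ip{v_j}{x_i}$, the $i$th constraint of \eqref{eq:mm} is $\E_j\chi_jy_i\phi(p_{ij})\ge1$. For each rising pair, replace $\phi(p_{ij})$ by $\gamma p_{ij}$ if neuron $j$ is special and label $i$ is flipped, and by $p_{ij}$ otherwise. The modified margins are concave in $W$, so the modified problem is strictly convex.

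Call a point \emph{consistent} if $p_{ij}<0$ on the rising pairs of the first kind and $p_{ij}>0$ on the other rising pairs. Near a consistent point the two problems coincide. So if the minimizer of the modified problem is consistent, it is a strict local minimizer of \eqref{eq:mm}. It is also a KKT point, because doubling a feasible point verifies Slater's condition.

Use the variables $h_j=\sqrt{\lambda_1}[v_j]_1$ and $\zeta_j=Zv_j\in\R^n$, so that $p_{ij}=h_js_i+\zeta_{ij}$. In these variables the constraints do not involve $Z$. The matrix $ZZ^\top$ is almost surely invertible, and the least value of $\frac Dn\|W\|_F^2$ for given $(h,\zeta)$ is
\[
\mathcal Q_Z(h,\zeta)=\E_j\Big[\rho h_j^2+\frac Dn\,\zeta_j^\top(ZZ^\top)^{-1}\zeta_j\Big].
\]
Its idealized version is $\mathcal Q(h,\zeta)=\E_j\E_i[\rho h_j^2+\zeta_{ij}^2]$. By uniqueness and symmetry, at the minimizer of $\mathcal Q$ the entry $\zeta_{ij}$ depends on $i$ only through the type $(s_i,y_i)$. Minimizing $\mathcal Q$ is thus a problem in $5m$ variables with a fixed feasible set. The data enter only through the frequencies of the four types.

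\paragraph{The solution for equal frequencies.}
Suppose all four frequencies are $1/4$. Write $h_j=\chi_jb_j$ and $\zeta_{ij}=\chi_jy_ig_{ij}$, so that $\chi_jy_ip_{ij}=b_jy_is_i+g_{ij}$. By convexity, a point is optimal if it satisfies three conditions. All modified margins equal one. There are $t_i\ge0$ such that $g_{ij}$ is $t_i$ times a subgradient of the modified activation at $p_{ij}$. Finally, $\rho b_j=\E_i[y_is_ig_{ij}]$ for all $j$.

Put $R=4\rho$ and $\kappa=(1+\gamma^2)/(1+\gamma)<1$, and define
\[
\vartheta=\frac{R(1-\kappa)}{2(1+\gamma)+R},\qquad b=-\frac w{1-w-\vartheta},\qquad t'=1+R(1-b),\qquad t=t'+\frac{Rb}{1+\gamma}.
\]
Take $b_j=1$ for special neurons and $b_j=b$ for ordinary ones. Take $t_i=t$ for clean examples and $t_i=t'$ for flipped ones, and take $g_{ij}$ from the following table.
\[
\begin{array}{l|cccc}
&\text{clean, rising}&\text{clean, falling}&\text{flipped, rising}&\text{flipped, falling}\\\hline
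\text{ordinary}&t&\gamma t&t'&\gamma t'\\
\text{special}&t&\gamma t&\gamma t'&1
\end{array}
\]
As $R\to0$, we have $\vartheta\to0$, $t,t'\to1$ and $b\to-w/(1-w)>-\gamma$. Fix $\rho>0$ small enough that $b<0$, $b+\gamma t>0$ and $\gamma t'<1<t'$. Then $\chi_jy_ip_{ij}>0$, except for a special neuron and a flipped example. For those, $p_{ij}=\gamma t'-1<0$ on the rising pair, and $p_{ij}=0$ with $g_{ij}=1\in[\gamma t',t']$ on the falling pair. So the point is consistent and the subgradient conditions hold.

The equations $\rho b_j=\E_i[y_is_ig_{ij}]$ read $Rb=(1+\gamma)(t-t')$ and $R=(1+\gamma)t-\gamma t'-1$. Both hold by the definitions of $t$ and $t'$. Let
\[
B=\E_jb_j=w+(1-w)b=\vartheta b<0 .
\]
Twice the margins of clean and flipped examples are, respectively,
\[
(1+\gamma)B+(1+\gamma^2)t\qquad\text{and}\qquad(1-w)\big[(1+\gamma^2)t'-(1+\gamma)b\big]+w\gamma(\gamma t'-1).
\]
Using $w(1-b)=B-b$, their difference is
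\[
2(1+\gamma)B+(1+\gamma^2)(t-t')+w(t'-1)=\big(2(1+\gamma)+R\big)B-R(1-\kappa)b=0 .
\]
The common margin is positive, since every neuron contributes positively on a clean example. Dividing all variables by it gives the minimizer. Before this rescaling, for both $s=\pm1$,
\[
s\,f(\sqrt{\lambda_1}\,s\,\mathbf e_1)=s\,\E_j\chi_j\phi(h_js)=\tfrac12(1+\gamma)B<0 .
\]

\paragraph{Perturbation.}
Suppose two positive definite quadratic forms satisfy $(1-\iota)\mathcal Q_1\le\mathcal Q_2\le(1+\iota)\mathcal Q_1$ with $\iota\le1/2$. By first-order optimality, their minimizers $\mathbf x_1,\mathbf x_2$ over a common closed convex set satisfy
\begin{equation}\label{eq:stable}
\mathcal Q_1(\mathbf x_2-\mathbf x_1)\le\mathcal Q_1(\mathbf x_2)-\mathcal Q_1(\mathbf x_1)\le4\iota\,\mathcal Q_1(\mathbf x_1).
\end{equation}
In particular, the minimizer of $\mathcal Q$ is continuous in the four frequencies. So there are $c>0$ and a neighborhood of $(\frac14,\frac14,\frac14,\frac14)$ on which this minimizer is bounded, is consistent with $|p_{ij}|\ge2c$ on rising pairs, and satisfies $s\,\E_j\chi_j\phi(h_js)\le-2c$ for $s=\pm1$. Choose $\eta_1<1/2$ so that the expected frequencies, which are $\eta/2$ and $(1-\eta)/2$, lie in the interior of this neighborhood for all $\eta\in(\eta_1,1/2)$. The empirical frequencies then lie in it with probability tending to one.

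By Lemma~\ref{lem:conc}, with probability tending to one, \eqref{eq:stable} applies to $\mathcal Q$ and $\mathcal Q_Z$ with $\iota=O(\sqrt{n/d})=O(n^{-3/2})$. Every coordinate has weight at least $\min\{\rho,1\}/(mn)$ in $\mathcal Q$. The two minimizers therefore differ by $O(n^{-1/4})$ in every coordinate. For large $n$, the minimizer of $\mathcal Q_Z$ is thus consistent, and it gives a KKT point of \eqref{eq:mm} that is a strict local minimizer.

This point satisfies $s\,f(\sqrt{\lambda_1}\,s\,\mathbf e_1)\le-c$ for $s=\pm1$ and $\|W\|_F^2=O(n/d)$. By Lemma~\ref{lem:basic}(ii) and Markov's inequality, $\P(\tilde yf(x)<0)\ge1-O(n/d)$. By \eqref{eq:err}, $\err(f)=1-\eta-o(1)$. \qed

\begin{thebibliography}{FVBSH23}

\bibitem[BLLT20]{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117(48), 2020.

\bibitem[CL21]{CL} N.~S. Chatterji and P.~M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR}, 22, 2021.

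\bibitem[FCB22]{FCB} S.~Frei, N.~S. Chatterji and P.~L. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. \emph{COLT}, 2022.

\bibitem[FVBS23]{FVBS} S.~Frei, G.~Vardi, P.~L. Bartlett and N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. \emph{COLT}, 2023. arXiv:2303.01462.

\bibitem[FVBSH23]{FVBSH} S.~Frei, G.~Vardi, P.~L. Bartlett, N.~Srebro and W.~Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. \emph{ICLR}, 2023.

\bibitem[Has26]{Hash} I.~Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. \emph{ICLR}, 2026. arXiv:2505.16204.

\bibitem[HVZ25]{HVZ} I.~Hashimoto, S.~Volgushev and P.~Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.

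\bibitem[JT20]{JT} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.

\bibitem[Kar+24]{Kar} K.~Karhadkar, E.~George, M.~Murray, G.~Mont\'ufar and D.~Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. \emph{NeurIPS}, 2024. arXiv:2403.06903.

\bibitem[KYS23]{KYS} G.~Kornowski, G.~Yehudai and O.~Shamir. From tempered to benign overfitting in ReLU neural networks. \emph{NeurIPS}, 2023.

\bibitem[KCCG23]{Kou} Y.~Kou, Z.~Chen, Y.~Chen and Q.~Gu. Benign overfitting for two-layer ReLU convolutional neural networks. \emph{ICML}, 2023.

\bibitem[LL20]{LL} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.

\bibitem[LLWA21]{LLWA} K.~Lyu, Z.~Li, R.~Wang and S.~Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. \emph{NeurIPS}, 2021.

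\bibitem[Mut+21]{Muth} V.~Muthukumar, A.~Narang, V.~Subramanian, M.~Belkin, D.~Hsu and A.~Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? \emph{JMLR}, 22, 2021.

\bibitem[Sha22]{Shamir} O.~Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022.

\bibitem[TCFB25]{TCFB} A.~Tsigler, L.~F.~O. Chamon, S.~Frei and P.~L. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966, 2025.

\bibitem[VSS22]{VSS} G.~Vardi, O.~Shamir and N.~Srebro. On margin maximization in linear and ReLU networks. \emph{NeurIPS}, 2022.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[XG23]{XG} X.~Xu and Y.~Gu. Benign overfitting of non-smooth neural networks beyond lazy training. \emph{AISTATS}, 2023.

\bibitem[Zha+17]{Zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.

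\end{thebibliography}
\end{document}
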